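# The Price of Position-Weighted Ridge Regression in Contextual Combinatorial Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ConComCascade summarizes its past by a ridge regression in which position $k$ has weight $\gamma_k^2$, the square of its discount. We determine, up to one logarithm, the best worst-case regret of *any* policy that remembers only a position-weighted regression. The result covers all discounts, all positive weights that are largest at the top position, and every dimension $d\ge2$, list length $K$ and horizon $T$. The worst case is over feasible sets and adaptively chosen contexts.

For large $T$, the weights $\gamma_k^2$ force regret $\Omega(d\sqrt{KT})$ however fast the discounts decay. Equal weights are optimal and give $\tilde\Theta(d\sqrt{C_\gamma T})$, where $C_\gamma=\sum_k\gamma_k^2$. Storing all moments up to degree $m$, separately for each position, gains at most a polynomial factor in $m$ and one logarithm. Without discounts and with equal weights, contexts fixed in advance already force regret $K^{1/2-\varepsilon}\sqrt{dT}$ on regression-based policies, for large $K$ and $T$.

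## 1. Introduction

The manuscript *Contextual Combinatorial Cascading Bandits*, published in extended form as (Li et al., 2016), bounds the regret of ConComCascade by $O(\frac{d}{f^*}\log(C_\gamma T)\sqrt{KT})$. The discounts appear explicitly only inside the logarithm, although deep positions may carry almost no reward. Could a sharper analysis, a Bernstein bonus or Thompson sampling reduce the factor $\sqrt K$?

We show that none of these helps as long as the regression is the policy's only memory. For regression weights $c=(c_1,\dots,c_K)$, define

$$\Psi_c(r)=\max\Big\{\sum_k\gamma_ky_k:\ y\ge0,\ \sum_ky_k\le1,\ \sum_kc_ky_k^2\le r\Big\}.\tag{1}$$

Against adaptive contexts, the best regret of such a policy is $T\Psi_c(d^2/T)$, up to a factor $O(\log(2KT))$. Ignoring that factor, this gives the following rates.

| Discounts | Weights $c_k=\gamma_k^2$ | Weights $c_k=1$ |
|---|---|---|
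| any, with $T\ge d^2K/\gamma_K^2$ | $d\sqrt{KT}$ | $d\sqrt{C_\gamma T}$ |
| $\gamma_k=1/k$, with $d^2\le T\le d^2K^3$ | $(dT)^{2/3}$ | $d\sqrt T$ |

Weighting by the discounts therefore cancels their benefit, and on long lists it can change the exponent of $T$.

We assume only measurability of the decision rule. This is the main difficulty, since the Gram matrix records where users stopped and a policy can use its own actions to store information there. We construct contexts that hide the clicks from the whole sequence of statistics available at decision times.

## 2. Related Works

Wang & Chen (2017) showed how to remove inverse triggering probabilities from regret bounds. Li & Zhang (2018) and Liu et al. (2023) obtained $\tilde O(d\sqrt{KT})$ for linear cascades without such a factor. Our upper bound adapts these ideas to (1).

The closest work is (Vial et al., 2022), which identified small click probabilities as the hard case. For $L$ unrelated items, they prove that one algorithm, CascadeUCB1, has regret $\Omega(\sqrt{LKT})$. They also prove that CascadeKL-UCB attains $\tilde O(\sqrt{LT})$ *from the same statistics*. We show that no such repair exists for general contexts.

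Vial et al. (2022) and Liu et al. (2023) also weight observations by estimated variances, and the latter obtain $\tilde O(d\sqrt T)$ without discounts. Those algorithms lie outside our classes. Choi et al. (2025) study when longer lists reduce regret.

Foster & Krishnamurthy (2021) showed that unequal noise levels defeat the least-squares plug-in classifier. We exploit the same weakness, but against every function of the regression statistics. Our testing step is the standard hypercube argument of Assouad (1983). Section 3.4 uses moment matching, as in (Lepski et al., 1999).

## 3. Cascading Bandits with Summarized Feedback

### 3.1. Setting

Fix $d\ge2$ and discounts $1=\gamma_1\ge\dots\ge\gamma_K>0$. An instance consists of a finite item set, a set $\mathcal S$ of lists of at most $K$ distinct items, a parameter with $\|\theta_*\|_2\le1$, and a rule that generates contexts.

In round $t$, item $a$ has a feature $X_{t,a}\in\mathbb R^d$ of norm at most one. It attracts the user independently with probability $w_t(a)=\theta_*^\top X_{t,a}\in[0,1]$. As in (Vial et al., 2022; Liu et al., 2023), the endpoints are allowed, and our instances use null features. Contexts may depend on the past, except in Section 3.4.

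The agent plays $A_t=(a_1^t,a_2^t,\dots)\in\mathcal S$. The user examines $O_t$ items, stopping at the first click or at the end of the list. The outcomes $W_{t,k}\in\{0,1\}$ are observed for $k\le O_t$. The expected reward and the regret are

$$f(A,w)=\sum_k\gamma_kw(a_k)\prod_{i<k}(1-w(a_i)),\qquad R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{A\in\mathcal S}f(A,w_t)-f(A_t,w_t)\Big].$$

A policy *uses only* a statistic if $A_t$ is a measurable function of $t$, the current features, the statistic after round $t-1$, and an independent random seed. It may know $T$, $\gamma$ and $\mathcal S$.

For weights $0<c_k\le c_1=1$, a **$c$-ridge policy** uses only

$$V_t=I+\sum_{s\le t}\sum_{k\le O_s}c_kX_{s,a_k^s}X_{s,a_k^s}^\top,\qquad b_t=\sum_{s\le t}\sum_{k\le O_s}c_kW_{s,k}X_{s,a_k^s}.$$

ConComCascade has $c_k=\gamma_k^2$. CascadeLinUCB and CascadeLinTS (Zong et al., 2016) have $c=\mathbf 1$. All three remain in the class under any tuning.

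A **moment policy of degree $m\ge2$** uses only the sums $\sum X^{\otimes j}$ over the items examined at position $k$ with outcome $o$, kept separately for all $k\le K$, $o\in\{0,1\}$ and $0\le j\le m$. It can compute its total reward, and $(V_t,b_t)$ for every $c$ at once.

Throughout, $C$ denotes absolute constants that may change from line to line. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\mathrm{TV}\le H$, the bounds $H^2\le\mathrm{KL}\le\chi^2$, and subadditivity of $H^2$ over products.

### 3.2. Algorithm

Let $\hat\theta_t=V_t^{-1}b_t$ and $\beta_t=1+\sqrt{\log\det V_t+2\log T}$.

**Theorem 3.1** (Theorem 2 in (Abbasi-Yadkori et al., 2011), applied to the observations $(\sqrt{c_k}X,\sqrt{c_k}W)$ in the order examined) *With probability at least $1-1/T$, we have $\|\hat\theta_t-\theta_*\|_{V_t}\le\beta_t$ for all $t\ge0$.*

**Algorithm 1.** In round $t$, compute

$$U_t(a)=\min\{1,\ \hat\theta_{t-1}^\top X_{t,a}+\beta_{t-1}\|X_{t,a}\|_{V_{t-1}^{-1}}\}$$

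and play a maximizer of $f(A,U_t)$ over $\mathcal S$.

For $c_k=\gamma_k^2$, this is ConComCascade with $\lambda=1$ and $\delta=1/T$, apart from the first round.

**Theorem 3.2** *On every instance, Algorithm 1 has $R(T)\le C\log(2KT)\,T\Psi_c(d^2/T)$.*

*Proof.* The function $\Psi_c$ is concave and nondecreasing, and $\Psi_c(Mr)\le\sqrt M\,\Psi_c(r)$ for $M\ge1$. Put

$$\Lambda=d\log(1+KT),\qquad\beta=1+\sqrt{\Lambda+2\log T},\qquad Q_t=\sum_{k\le O_t}c_k\|X_{t,a_k^t}\|^2_{V_{t-1}^{-1}}.$$

Since $\det V_t\ge(1+Q_t)\det V_{t-1}$, we have $\sum_t\min\{1,Q_t\}\le2\log\det V_T\le2\Lambda$.

Suppose the confidence bound holds at time $t-1$. Then $0\le U_t(a)-w_t(a)\le2\beta\|X_{t,a}\|_{V_{t-1}^{-1}}$. By Lemma 3.3 and (1), the regret of round $t$ is at most

$$f(A_t,U_t)-f(A_t,w_t)\le\mathbb E_t\sum_{k\le O_t}\gamma_ke_k\le\mathbb E_t\,\Psi_c(4\beta^2\min\{1,Q_t\}),$$

where $\mathbb E_t$ averages over the clicks of that round. Theorem 3.1 and Jensen's inequality give $R(T)\le1+T\Psi_c(8\beta^2\Lambda/T)$. Finally, $\beta^2\Lambda\le Cd^2\log^2(2KT)$ and $T\Psi_c(d^2/T)\ge1$. □

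**Lemma 3.3** *Along a list, let $0\le w_k\le U_k\le1$, and let $O$ be the number of items examined under $w$. There are numbers $0\le e_k\le U_k-w_k$ with $\sum_ke_k\le1$ such that*

$$0\le f(A,U)-f(A,w)\le\mathbb E\sum_{k\le O}\gamma_ke_k.$$

*Proof.* Take $e_k=(U_k-w_k)\prod_{i<k}(1-U_i+w_i)$, and couple the two cascades through common uniform variables. The cascade under $U$ stops no later, so it earns no less. It clicks at $k$ while the other does not with probability $(U_k-w_k)\prod_{i<k}(1-U_i)$, and it then gains at most $\gamma_k$. This probability is at most $e_k\mathbb P(O\ge k)$, because $1-U_i\le(1-w_i)(1-U_i+w_i)$. □

### 3.3. Lower Bound

**Theorem 3.4** *Let $d\ge2$ and $K,T\ge1$, and let $\mathcal S$ consist of $2^{d-1}$ disjoint lists of length $K$.*

*(a) Every $c$-ridge policy has an instance with $R(T)\ge C^{-1}\,T\Psi_c(d^2/T)$.*

*(b) Every moment policy of degree $m$ has an instance with $R(T)\ge m^{-C}\,T\Psi_{\mathbf 1}(d^2/T)$.*

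*The contexts are adaptive. The rule generating them depends on $\theta_*$ in (a), but not in (b).*

By Theorem 3.2, part (a) is tight up to $O(\log(2KT))$, and so is part (b) for fixed $m$. Part (b) also shows that, without discounts and for $T\ge d^2K$, even regret $K^{1/4}d\sqrt T$ requires degree $K^{\Omega(1)}$. Lemma 3.5 evaluates the rates.

*Proof.* Set $m=2$ in case (a) and $c=\mathbf 1$ in case (b). Let $n=d-1$. Draw $\sigma$ uniformly from $\{\pm1\}^n$ and put $\theta_*=(1,\sigma/\sqrt n)/\sqrt2$. Given a unit vector $v\in\mathbb R^n$, the *point* $(p,y)$ stands for the feature $\sqrt2(p,yv)$. Its click probability is

$$p+\eta y,\qquad\text{where }\eta=\sigma^\top v/\sqrt n\in[-1,1].$$

All our points have $|p|,|y|\le1/4$, so the norm constraints hold.

Let $y=\alpha y^*$, where $y^*$ attains $\Psi_c(d^2/T)$ and $\alpha\le(32m^2)^{-2}$ is chosen below. Index the lists by $u\in\{\pm1\}^n$. We use two kinds of rounds.

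- In a *decision round*, list $u$ carries the points $x_k^+=(2y_k,y_k)$ with direction $v=u/\sqrt n$.
- In a *forced round*, all lists carry the same sequence of features. The agent's choice has no effect and causes no regret.

A *block* is a decision round followed by the forced rounds of Lemma 3.8, which use the direction just played. Its *output* is its length together with the increment of the policy's statistic. Each decision is a function of the seed and the earlier decisions and outputs. Extend the policy arbitrarily beyond time $T$, and consider the first $N=\lceil T/(400m^4)\rceil$ blocks.

Flipping $\sigma_i$ changes $\eta$ by $2/n$, whichever list is played. By Lemma 3.8, the resulting squared Hellinger distances sum over the blocks to at most

$$N\,m^C\alpha^2\frac{d^2}{T}\cdot\frac4{n^2}\le16m^C\alpha^2.$$

This is at most $1/4$ for $\alpha=m^{-C'}$ with $C'$ a large constant. Let $D_j$ be the fraction of coordinates in which the $j$-th decision differs from $\sigma$. Lemma 3.6 gives $\mathbb ED_j\ge1/4$.

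In a decision round, the click probabilities $w_k=(2+\eta)y_k$ sum to at most $1/2$. Hence

$$\frac{\partial f}{\partial w_k}\ge\prod_{i<k}(1-w_i)\cdot\gamma_k\Big(1-\sum_{i>k}w_i\Big)\ge\frac{\gamma_k}4.$$

The list $\sigma$ has $\eta=1$, while the $j$-th decision has $\eta=1-2D_j$. That decision therefore loses at least $\frac12D_j\sum_k\gamma_ky_k$.

Blocks have expected length at most $50m^4$. By Markov's inequality, all $N$ decisions occur by time $T$ with probability at least $7/8$. The regret averaged over $\sigma$ is thus at least

$$N\Big(\frac14-\frac18\Big)\frac\alpha2\,\Psi_c(d^2/T)\ge m^{-C}\,T\Psi_c(d^2/T).\qquad\square$$

**Lemma 3.5** *Write $\Phi=T\Psi_c(d^2/T)$.*

1. *If $c_k=\gamma_k^2$ and $T\ge d^2K/\gamma_K^2$, then $\Phi=d\sqrt{KT}$.*
2. *If $c=\mathbf 1$ and $T\ge d^2K$, then $\Phi=d\sqrt{C_\gamma T}$.*
3. *If $\gamma_k=1/k$ and $d^2\le T\le d^2K^3$, then $\Phi=\Theta((dT)^{2/3})$ for $c_k=\gamma_k^2$, and $\Phi=\Theta(d\sqrt T)$ for $c=\mathbf 1$.*

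*Proof.* Let $r=d^2/T$ and $S=\sum_k\gamma_k^2/c_k$. Cauchy–Schwarz gives $\Psi_c(r)\le\sqrt{rS}$. Equality holds if the numbers $y_k=\sqrt{r/S}\,\gamma_k/c_k$ sum to at most one, as they do in the first two cases.

In the third case with $c_k=\gamma_k^2$, let $j=\lceil r^{-1/3}\rceil\le K$. Taking $y_k=k/j^2$ for $k\le j$ and zero otherwise gives $\Psi_c(r)\ge1/j$. Splitting the sum at $j$ gives $\Psi_c(r)\le\sqrt{jr}+1/j$. For $c=\mathbf 1$, we have $\sqrt r\le\Psi_{\mathbf 1}(r)\le\sqrt{2r}$. □

**Lemma 3.6** *Suppose that flipping $\sigma_i$ changes the law of the $j$-th output, given any past and any decision, by at most $\delta_j$ in $H^2$. If $\sum_j\delta_j\le1/4$, then every guess of $\sigma_i$ based on the seed, decisions and outputs is wrong with probability at least $1/4$.*

*Proof.* Integrate out the blocks from last to first. The affinity $1-H^2/2$ of the two joint laws is at least $\prod_j(1-\delta_j/2)\ge7/8$. Hence their total variation distance is at most $1/2$. □

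**Masks.** Let $\mathcal P$ be the space of polynomials in $(p,y)$ that have degree at most $m$ and vanish at the origin. Given $v$, the moments of degrees $1,\dots,m$ of a collection of points are determined by its *functional* $P\mapsto\sum_xP(x)$ on $\mathcal P$. For a linear functional $h$, let

$$\|h\|_z=\sup\{|h(P)|:\ |P|\le1\text{ on }B_z\},\qquad B_z=[0,\tfrac14]\times[-z,z].$$

Fix $0<z\le1/(32m^2)$. Put $\tau_l=\pi l/(m+1)$ and $\bar p(\phi)=(1+\cos\phi)/8$, and define the curves

$$\Gamma_0(\phi)=(\bar p(\phi),0),\qquad\Gamma_i(\phi)=(\bar p(\tau_i),z\cos\phi)\quad(1\le i\le m).$$

A *mask* of scale $z$ at a given position has one stage for each triple $(o,i,l)$ with $o\in\{0,1\}$, $0\le i\le m$ and $1\le l\le m$. Each round of the stage draws a fresh angle $\phi=\tau_l+\xi/(2m^2)$, where $\xi$ has density proportional to $e^{-1/(1-\xi^2)}$ on $(-1,1)$. The round forces $\Gamma_i(\phi)$ at the given position and null features elsewhere. The stage ends at its first round with outcome $o$, which we call *hidden*.

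All angles lie in $(0,\pi-\pi/(2m)]$, so $\bar p\ge1/(16m^2)$ and the click probabilities lie in $[1/(32m^2),1/2]$. A mask therefore has expected length at most $96m^4$.

Let $\mu=(\mu_0,\mu_1)$ be the functionals of the hidden unclicked and clicked points, and let $\zeta$ be the record of all other rounds. Since the trials within a stage are i.i.d., the hidden angles are independent of each other and of $\zeta$.

**Lemma 3.7** *Let $h^0,h^1$ be pairs of functionals whose components differ by at most $\kappa$ in $\|\cdot\|_z$. Let $I$ be a bit independent of the mask, whose mean $\lambda(\eta)\in[1/8,7/8]$ is 1-Lipschitz in $\eta$. Then the law $M_\eta$ of $(\zeta,\mu+h^I)$ satisfies*

$$H(M_\eta,M_{\eta'})\le m^C(z+\kappa)|\eta-\eta'|.$$

*Proof.* Define $F:\mathbb R^m\to\mathbb R^m$ by $F_j(\phi)=\sum_l\cos(j\phi_l)/j$. Let $Z_{o,i}$ be the value of $F$ at the hidden angles of the stages $(o,i,\cdot)$. We will use the identity

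$$\sum_{l=1}^m\sin(j\tau_l)\sin(j'\tau_l)=\tfrac{m+1}2\,\mathbf 1\{j=j'\}\qquad(1\le j,j'\le m).\tag{2}$$

*Step 1: shifts of $\mu$ lift to shifts of $Z$.* Expand $P(\Gamma_i(\phi))=P_{i0}+\sum_{j=1}^mP_{ij}\cos(j\phi)/j$. Then

$$\mu_o(P)=m\sum_iP_{i0}+\sum_i\sum_{j\ge1}P_{ij}Z_{o,i,j}.$$

Let $E$ be the Euclidean norm of $(P_{ij})_{i\ge0,j\ge1}$. Along each curve, $P$ oscillates by at most $3E$. Since $P(0,0)=0$, this gives $|P(p,0)|\le3E$ on $[0,1/4]$.

For $|y|\le z$, the polynomial $q(p)=P(p,y)-P(p,0)$ has degree less than $m$, and $|q(\bar p(\tau_i))|\le3E$ for all $i$. Write $q(\bar p(\phi))\sin\phi=\sum_{j=1}^mq_j\sin(j\phi)$. By (2), $\sum_jq_j^2\le9E^2$. Since $|\sin j\phi|\le j|\sin\phi|$, we get $|q|\le3m^{3/2}E$ on $[0,1/4]$.

Thus $|P|\le6m^{3/2}E$ on $B_z$. By the Riesz representation theorem, every functional can be written as $h(P)=\sum_{i\ge0,j\ge1}P_{ij}\tilde h_{ij}$, where $\tilde h$ is linear in $h$ and

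$$\|\tilde h\|_2\le6m^{3/2}\|h\|_z.\tag{3}$$

Adding $\tilde h$ to $Z_o$ adds $h$ to $\mu_o$.

*Step 2: $Z$ has a smooth density.* The Jacobian of $F$ is $DF=(-\sin j\phi_l)_{j,l}$. By (2), its singular values at $\tau$ exceed one. On the cube of possible angles, it moves by at most $1/2$ in operator norm. So $F$ is injective on this cube, and $\|DF^{-1}\|\le2$.

The density of $Z_{o,i}$ at $F(\phi)$ is $g(\phi)/|\det DF(\phi)|$. Here $g$ is the normalized product, over $l$, of the sampling density of $\phi_l$ and the probability of outcome $o$. The lower bound on the click probabilities gives $\mathbb E(\partial_l\log g)^2\le Cm^4$. Also $|\partial_l\log|\det DF||\le2m^{3/2}$, because $\partial_lDF$ has one nonzero column, of norm at most $m^{3/2}$.

The joint density $\rho$ of all the $Z_{o,i}$ therefore has a smooth, compactly supported square root with $\|\nabla\sqrt\rho\|_{L^2}\le m^C$. Let $\rho_0,\rho_1$ be its translates by the lifts of $h^0,h^1$. By (3), $H(\rho_0,\rho_1)\le m^C\kappa$.

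*Step 3: changing $\eta$.* First change only the mean of $I$, from $\lambda$ to $\lambda'$. The squared Hellinger distance is at most

$$\int\frac{(\lambda-\lambda')^2(\rho_1-\rho_0)^2}{\lambda\rho_1+(1-\lambda)\rho_0}\le16(\lambda-\lambda')^2H^2(\rho_0,\rho_1).$$

Then change $\eta$ inside the mask. Each round contributes at most $64m^2z^2(\eta-\eta')^2$ to the KL divergence of its full transcript, and the expected number of rounds is at most $96m^4$. Data processing and the triangle inequality finish the proof. □

**Lemma 3.8** *Let $y\ge0$ with $\sum_ky_k\le(32m^2)^{-2}$. In either case of Theorem 3.4, a decision round can be extended to a block of expected length at most $50m^4$ with the following property. Given $v$, the law $\mathcal L_\eta$ of its output depends only on $\eta$, and*

$$H^2(\mathcal L_\eta,\mathcal L_{\eta'})\le m^C(\eta-\eta')^2\sum_kc_ky_k^2.$$

*In case (b), the contexts are generated without knowledge of $\eta$.*

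*Proof.* We first *replay* the list. After a click at position $k$, force the same list with positions $1,\dots,k$ made null. Continue until a round has no click. Each $x_k^+$ is then examined exactly once. The set $J^+$ of clicked positions contains each $k$ independently with probability $w_k=(2+\eta)y_k$. Including the decision round, this takes $1+|J^+|$ rounds.

Next we enlarge $J^+$ to a set $J$. For each $k\in J$, we run an independent mask of scale $z_k=\sqrt{c_ky_k}\le1/(32m^2)$ to hide the bit $I_k=\mathbf 1\{k\in J^+\}$. We will use Markov's inequality for polynomials: if $|P|\le1$ on $B_z$, then

$$|\partial_pP|\le8m^2\quad\text{and}\quad|\partial_yP|\le m^2/z\quad\text{on }B_z.\tag{4}$$

*Case (a).* Add each $k\notin J^+$ to $J$ independently with probability $(4y_k-w_k)/(1-w_k)$, and force one null round for each addition. Exactly $1+|J|$ rounds have now passed. We have $\mathbb P(k\in J)=4y_k$, so the law of $J$ does not depend on $\eta$. Given $J$, the bits $I_k$ are independent with mean $(2+\eta)/4$.

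Run the masks at position 1. The replay adds a deterministic matrix to $V$ and adds $\sum_{k\in J}I_kc_kx_k^+$ to $b$. The $k$-th term has the same effect on $(V,b)$ as adding $I_k$ times the functional

$$P\mapsto c_k\nabla P(0)\cdot x_k^+$$

to the clicked component of the $k$-th mask. By (4), this functional has norm at most $m^2(16z_k^2+z_k)\le2m^2z_k$.

*Case (b).* Force and replay a *mirror list*, which carries $x_k^-=(2y_k,-y_k)$ at positions $k\notin J^+$ and null features elsewhere. Let $J$ be the set of positions clicked in either replay. Exactly $2+|J|$ rounds have passed. Position $k$ was examined $2+|\{j\in J:j\ge k\}|$ times and clicked $\mathbf 1\{k\in J\}$ times, so all counts are functions of $J$.

The events $k\in J$ are independent, with probabilities

$$1-(1-(2+\eta)y_k)(1-(2-\eta)y_k)=4y_k-(4-\eta^2)y_k^2.$$

The term linear in $\eta$ has cancelled. The laws of $J$ under $\eta$ and $\eta'$ thus have $H^2\le3(\eta-\eta')^2\sum_ky_k^3$. Given $J$, the bits are independent with means $(2+\eta)/(4-(4-\eta^2)y_k)$, which satisfy the hypothesis of Lemma 3.7.

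Run the $k$-th mask at position $k$. At a position outside $J$, the replays contribute the unclicked points $x_k^+$ and $x_k^-$. At $k\in J$, they contribute a clicked $x_k^+$ if $I_k=1$. If $I_k=0$, they contribute an unclicked $x_k^+$ and a clicked $x_k^-$. Both points lie in $B_{z_k}$, and by (4) evaluation at either has norm at most $2m^2z_k$.

*Conclusion.* In both cases, the output is a function of $J$ and of the pairs $(\zeta,\mu+h^{I_k})$ from the masks $k\in J$. These pairs are independent given $J$, and Lemma 3.7 applies to each with $\kappa=4m^2z_k$. Therefore

$$H^2(\mathcal L_\eta,\mathcal L_{\eta'})\le(\eta-\eta')^2\Big(6\sum_ky_k^3\,\mathbf 1\{\text{case (b)}\}+m^C\sum_k\mathbb P(k\in J)z_k^2\Big).$$

This gives the claim, since $\mathbb P(k\in J)z_k^2\le4c_ky_k^2$, and $c_k=1$ in case (b). Finally, $\mathbb E|J|\le1/2$, so the expected length is at most $2+(1+96m^4)/2\le50m^4$. □

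### 3.4. Oblivious Contexts

Replays require adaptive contexts. Without discounts, almost all of the factor $\sqrt K$ survives without adaptivity, although we obtain only $\sqrt d$ in place of $d$.

**Theorem 3.9** *Let $\gamma=c=\mathbf 1$ and $\varepsilon>0$. Suppose $d\ge2$, $K\ge K_0(\varepsilon)$ and $T\ge d^2K^2$, and let $\mathcal S$ consist of two disjoint lists of length $K$. Every ridge policy has an instance with contexts fixed in advance and $R(T)\ge K^{1/2-\varepsilon}\sqrt{dT}$.*

*Proof.* Fix an integer $\nu\ge\max\{2,1/\varepsilon\}$. Implicit constants may depend on $\nu$. For a small constant $\alpha$, put

$$\ell=K^{-1/\nu},\quad p_0=K^{-3/2},\quad z=\frac{\alpha d}{\sqrt T},\quad s=z\sqrt{\ell/K}\le\frac{p_0}2,\quad x_k=1-\frac kK.$$

In $L^2[0,1]$, project the constant function onto the orthogonal complement of $x,\dots,x^{\nu-1}$. After rescaling, this gives a polynomial $G$ with $|G|\le1$ and $\int G>0$. Choose $y_k\in\{\pm s\}$ greedily so that all partial sums of $y_k-sG(x_k)$ lie in $[-s,s]$. Summation by parts and Riemann sums give

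$$\sum_ky_k=\Omega(Ks),\qquad\sum_ky_kx_k^j=O(s)\quad(1\le j<\nu).\tag{5}$$

*The instance.* Draw $\theta_*$ as before. A block for coordinate $i$ takes $v$ to be the $i$-th basis vector, so $\eta=\sigma_i/\sqrt n$. Its decision round offers the lists $(p_0,y_k)_k$ and $(p_0,-y_k)_k$.

A mask with $m=2$ and scale $z$ follows at position 1, except that each of its 12 stages now lasts exactly $\lceil256\log K\rceil$ rounds. In each stage, the first round with the required outcome is hidden. Some stage *fails* to have such a round with probability $O(K^{-2})$.

Blocks have a fixed length $D=O(\log K)$. Give each coordinate $\lfloor T/(nD)\rfloor$ blocks, and fill the remaining rounds with null features. These contexts are independent of $\sigma$, of the actions and of the click randomness.

*The clicks.* By symmetry, consider the first list. Let $q_k(\eta)$ be the probability of a click at $k$, with $k=\infty$ meaning no click. Then $q_\infty\ge1/2$, and for $k\le K$,

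$$q_k\ge p_0/4,\qquad q_k'(\eta)=y_k+O(sK^{-1/2}).\tag{6}$$

By (5) and (6), playing the worse list loses $\Omega(Ks/\sqrt n)$. Put $\delta=|\eta-\eta'|$ and $\Delta_k=q_k(\eta')-q_k(\eta)$. Including $k=\infty$, we have

$$\chi:=\sum_k\Delta_k^2/q_k=O(K^{5/2}s^2\delta^2).$$

*The output.* We claim that the output laws satisfy $H^2=O(Dz^2\delta^2)$. Changing $\eta$ inside the mask costs this much, as in Lemma 3.7. It remains to change the click law of the decision round. Failed masks contribute $O(K^{-2}\chi)$, so condition on a record $\zeta$ without failure.

Relative to no click, a click at $k$ has the same effect on $(V,b)$ as adding a functional $h_k$ to $\mu_1$. Its values on the monomials $p,\ y/z,\ p^2,\ py/z,\ y^2/z^2$ are

$$p_0,\qquad y_k/z,\qquad-(K-k)p_0^2,\qquad-p_0\sum_{j>k}y_j/z,\qquad-\ell x_k.$$

The first four are $O(K^{-1/2})$. By (3), $\tilde h_k=\ell x_ke+O(K^{-1/2})$ for a fixed bounded vector $e$.

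Let $\rho$ be the density of $Z_1$. Put $\rho_k=\rho(\cdot-\tilde h_k)$ and $\rho_\infty=\rho$. It suffices to bound

$$\int\frac{(\sum_k\Delta_k\rho_k)^2}{\sum_kq_k\rho_k},\tag{7}$$

an integral over a bounded set. By the formula for the density in Lemma 3.7, $\omega=\rho^{1/(2\nu)}$ is smooth, with derivatives of order at most $\nu$ bounded by $O(1)$. All shifts have size $O(\ell)$.

Where $\omega<\ell$, every $\rho_k$ is $O(\ell^{2\nu})=O(K^{-2})$. By Cauchy–Schwarz, this region contributes $O(K^{-2}\chi)$ to (7).

Within distance $O(\ell)$ of a point where $\omega\ge\ell$, all derivatives of $\rho=\omega^{2\nu}$ of order at most $\nu$ are $O(\sqrt\rho)$, with $\rho$ evaluated at that point. Taylor's theorem, (5), (6) and $\ell^\nu=1/K$ give

$$\sum_k\Delta_k\rho_k=\sum_{j=1}^{\nu-1}\frac{(-\ell)^j}{j!}\,\partial_e^j\rho\sum_{k\le K}\Delta_kx_k^j+O\Big(K^{-1/2}\sqrt\rho\sum_{k\le K}|\Delta_k|\Big)=O\big(s\delta\sqrt{K\rho}\big).$$

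The denominator in (7) is at least $\rho/2$, so this region contributes $O(Ks^2\delta^2)$. Since $Ks^2\le z^2$, the claim follows.

*The regret.* Flipping $\sigma_i$ affects only the blocks for coordinate $i$, and there $\delta^2=4/n$. The squared distances sum to $O(Tz^2/n^2)=O(\alpha^2)$, so Lemma 3.6 applies for small $\alpha$. Each of the $\Omega(T/D)$ decisions is then wrong with probability at least $1/4$. The average regret is

$$\Omega\Big(\frac TD\cdot\frac{Ks}{\sqrt n}\Big)=\Omega\Big(\frac{\sqrt{dKT\ell}}{\log K}\Big),$$

which is at least $K^{1/2-\varepsilon}\sqrt{dT}$ for large $K$. Some fixed $\sigma$ and some fixed context sequence give at least this average. □
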